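\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}

\title{Equilibria in Partially Observable Games\\ without Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with informative observations can discard its old history at almost no cost, and this makes planning in observable POMDPs tractable. In a game, a player who forgets can be exploited by one who remembers. Efficient algorithms for partially observable stochastic games have therefore relied on shared observations or decoupled dynamics.

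We study general-sum games with any number $n$ of players and private observations. We assume that each player can estimate the rewards without bias, as observability guarantees. We also assume that any $n-1$ players can quickly steer the system to a designated state with probability $p$, possibly without learning whether they succeeded. We prove that, given a public coin, there is a Nash equilibrium with per-step error $\ep$ in which all players erase their memory every $(2/p)^{O(n/\ep)}$ steps. This bound is independent of the horizon and of the numbers of states, actions and observations. It yields a polynomial-time approximation scheme for coarse correlated equilibria. It also yields uniform equilibria, with a public coin, in all irreducible stochastic games with private signals and observable rewards. The dependence on $p$ and $\ep$ is optimal under the Exponential Time Hypothesis.
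\end{abstract}

\section{Introduction}

Many sequential decision problems involve several agents, each with its own objective and its own partial view of a common system. The standard model is the \emph{partially observable stochastic game} (POSG) \cite{HBZ}. With one agent it is a POMDP, for which planning is PSPACE-hard \cite{PT}. With two agents, even finding the best cooperative plan is NEXP-hard \cite{BGIZ}.

For one agent, Golowich, Moitra and Rohatgi \cite{GMR} found a way around this hardness. They showed that under \emph{observability} the Bayes filter forgets its initialization exponentially fast. A short window of history then suffices for near-optimal play, and planning takes quasipolynomial time. They asked which other natural assumptions lead to positive results, particularly when there are fewer observations than states.

Their argument does not extend to games. A player must predict the other players' actions as well as the state. Those actions depend on what the others saw, on what they think the first player saw, and so on. If everyone else remembers $L$ steps, a best response generally remembers more than $L$. Liu and Zhang \cite{LZ} stop this regress by requiring the players to share most of their histories. Here we ask: \emph{when do games with private observations have equilibria with short memory?}

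\paragraph{Observability and recoverability.}
There are $n$ players and $H$ steps. At step $h$ the hidden state is $x_h$, player $i$ takes action $a_h^i$, and it then receives a private observation $o_h^i$. The vector of expected rewards is $R_h(x_h,a_h)\in[0,1]^n$. The model may change arbitrarily with $h$. Our first assumption concerns the observations.

\begin{assumption}[$K$-observable rewards]\label{as:obs}
Let $K\ge1$. For every player $i$ and step $h$ there is a function $\widehat R^i_h$ with values in $[-K,K]^n$ such that, for all states $x$ and joint actions $a$,
\[
\E\big[\widehat R_h^i(a_h^i,o_h^i)\mid x_h=x,\ a_h=a\big]=R_h(x,a).
\]
\end{assumption}

This holds with $K=1$ if rewards are public, however little else is observed. It also holds, with $K=2/\gamma$, if rewards depend on the state reached and each player has a private sensor that is $\gamma$-observable in the sense of \cite{EKM07,GMR} (Lemma~\ref{lem:obs}). Our second assumption concerns the dynamics.

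\begin{assumption}[$(D,p)$-recoverability]\label{as:rec}
There are states $\star_h$, called \emph{landmarks}, with the following property. For every player $i$ and step $h>D$, the other players have policies for steps $h-D,\dots,h-1$ under which $x_h=\star_h$ with probability at least $p$, whatever the state $x_{h-D}$ and whatever player $i$ does.
\end{assumption}

In words, no single player can prevent a recovery. Recovery need not occur under other policies, it may usually fail, and nobody needs to see whether it worked. One example is a system that is occasionally reinitialized without notice. Neither assumption suffices alone (Proposition~\ref{prop:need}).

\paragraph{Main results.}
A profile of policies is an \emph{$\ep$-Nash equilibrium} if no player can gain more than $\ep H$ by switching to an arbitrary history-dependent policy. As is common in repeated games, we allow a \emph{public coin}: a random number, independent of the play, that everyone sees before each step. A \emph{coarse correlated equilibrium} (CCE) is defined in the same way, except that the policies are drawn jointly and a deviator does not see the draw. It needs no coin.

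\begin{theorem}\label{thm:main}
Let $\ep\in(0,1)$. For a universal constant $C$, there is $L\le DK^2(2/p)^{Cn/\ep}$ such that the following holds for every POSG satisfying Assumptions~\ref{as:obs} and~\ref{as:rec}, with $S$ states and at most $A$ actions and $O$ observations per player.
\begin{enumerate}
\item There is an $\ep$-Nash equilibrium in which all players erase their memory at least once every $L$ steps. It can be computed in time $H\cdot\poly(S)\cdot\exp((AO)^{O(nL)})$.
\item An $\ep$-CCE with the same property can be computed in time $H\cdot\poly(S)\cdot(AO)^{O(nL)}$.
\end{enumerate}
Both algorithms also output the players' expected total rewards, up to error $\ep H$.
\end{theorem}

For fixed $n,K,D,p$, the second part is a polynomial-time approximation scheme. We know of no earlier one for general-sum POSGs with coupled dynamics and no information sharing. In two-player zero-sum games it gives the value and near-optimal policies.

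The proof rests on a substitute for filter stability. We do not show that beliefs forget the initial state, and under our assumptions they need not. We construct a single profile whose payoffs and incentives are insensitive to it.

\begin{theorem}[Stable equilibria; informal version of Theorem~\ref{thm:stable}]\label{thm:stable-intro}
On every window of $DK^2(2/p)^{O(n/\ep)}$ steps there are a profile $\pi$ and a vector $c\in\R^n$ such that, from every initial state, $\pi$ has average reward within $\ep$ of $c$, and no player $i$ can obtain more than $c_i+\ep$ by deviating.
\end{theorem}

Stable profiles can be concatenated, so the method also applies to infinite horizons. Call a game \emph{stationary} if its description does not depend on $h$. A vector $c$ is a \emph{uniform equilibrium payoff} if, for every $\ep>0$, one profile is an $\ep$-Nash equilibrium with average reward within $\ep$ of $c$ for all sufficiently large $H$.

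\begin{theorem}\label{thm:uniform}
Consider a stationary POSG satisfying Assumption~\ref{as:obs}. Suppose that for some state $\star$ and some $D,p>0$, any $n-1$ players can ensure a visit to $\star$ at one of the next $D$ steps with probability at least $p$, from any state and against any policy of the remaining player. Then, with a public coin, the game has a uniform equilibrium payoff that is independent of the initial distribution and is attained by profiles with bounded memory.
\end{theorem}

The condition on the dynamics holds in every \emph{irreducible} game, meaning one in which each assignment of joint actions to states induces an irreducible chain. If each player has at least $SA^{n-1}$ observations, both hypotheses hold for almost every kernel and every reward function (Appendix~\ref{app}). Without further hypotheses the conclusion fails, even for two players with public signals and a correlation device \cite{RZ}.

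\paragraph{Lower bounds.}
The window in Theorem~\ref{thm:stable-intro} is exponential in $1/\ep$, and the running time for CCE is doubly exponential. Both are necessary.

\begin{theorem}[Informal version of Theorem~\ref{thm:lb}]
Already for two-player zero-sum games with $D=K=1$, stable profiles can require windows of length $p^{-\Omega(1/\ep)}$. Under the Exponential Time Hypothesis, estimating the value within $\ep H$ requires time $\exp(p^{-\Omega(1/\ep)})$.
\end{theorem}

\paragraph{Discussion.}
Compared with \cite{GMR}, we allow many agents and ask much less of the sensors. In exchange we restrict the dynamics, and our algorithms are efficient only for constant per-step error. Our equilibria use threats, and we do not claim that they are sequentially rational. Two questions remain open. Can the public coin be removed from Theorem~\ref{thm:uniform}? And is it enough for each player to observe only its own reward?

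\subsection{Related work}

\paragraph{Algorithms for partially observable games.}
Liu and Zhang \cite{LZ} combine the filter stability theorem of \cite{GMR} with information sharing to compute equilibria in quasipolynomial time. They need no recoverability, so their results and ours are incomparable. Jordan and Kamgarpour \cite{JK} study finite-window equilibria of potential games with decoupled dynamics and stable filters.

\paragraph{Uniform equilibria.}
When states and actions are observed, uniform equilibrium payoffs exist in zero-sum games \cite{MN}, in all two-player games \cite{Vie}, and for any number of players given a correlation device \cite{SV}. Irreducible games have stationary equilibria for the average reward \cite{Sob,Fed}. Theorem~\ref{thm:uniform} extends existence in the irreducible case to hidden states, hidden actions and private signals. Irreducibility despite the deviation of any one player is the hypothesis of a folk theorem of Fudenberg and Yamamoto \cite{FY}, in which the state is public.

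\paragraph{Hidden states.}
With a hidden state, values and equilibrium payoffs may oscillate as the players become patient \cite{Zil,RZ}. Positive results are known for public signals: Chatterjee, Lurie, Saona and Ziliotto \cite{CLSZ} treat zero-sum games under a Doeblin condition on the common belief, and Yamamoto \cite{Yam} proves a folk theorem. Results for privately observed Markov types use public communication \cite{ET,HTV}. A recent preprint \cite{Cons} studies $\varepsilon$-consistent equilibria in weakly communicating multiplayer POSGs with Borel payoffs. Our focus is on uniformity over horizons, memory and running time.

\paragraph{Sources of the techniques.}
Our stable profiles are finite-horizon relatives of belief-free equilibria \cite{HLT}. The use of observed rewards as a substitute for knowledge of the state appears in \cite{Meg,EKM05}. Our restart rule applies the wealth identity of proportional betting \cite{Kel}, and it resembles the payoff-dependent stopping rule for the Big Match \cite{BF}. Keeping a list of suspects and punishing them simultaneously is an idea of Tomala and of Renault and Tomala \cite{Tom,RT}. We implement it with Blackwell approachability \cite{Bla}, using the potential of \cite{HM}. The duality step is in the spirit of \cite{HS}, and rounding with shared randomness is standard \cite{SZ}.

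\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:stable} proves the stability theorem. Section~\ref{sec:plan} derives Theorems~\ref{thm:main} and~\ref{thm:uniform}, and Section~\ref{sec:lb} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $[a]_+=\max(a,0)$, and $e_j$ is the $j$th basis vector of $\R^n$.

\subsection{POSGs}
All state, action and observation sets are finite, and $A,O\ge2$. The state $x_1$ has a known distribution. At step $h$ the players see a public coin, uniform on $[0,1]$, and choose their actions simultaneously. Then $(x_{h+1},o_h^1,\dots,o_h^n)$ is drawn from a kernel $P_h(\cdot\mid x_h,a_h)$. A uniform variable can be split into several independent ones, so we take fresh coins whenever we need them.

The recovery policies of Assumption~\ref{as:rec} do not use the coin. Our algorithms receive them, together with the estimators $\widehat R^i_h$, as part of the description of the game. Running times suppress polynomial dependence on the bit length of the entries.

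\subsection{Policies, values and stability}
Let $I$ be an interval of steps. A \emph{policy on $I$} chooses a distribution over a player's actions from the coins, own actions and own observations seen so far within $I$. A \emph{profile} $\pi$ consists of one policy per player. We write $V^I(x,\pi)\in[0,1]^n$ for the expected average reward on $I$ when the first state of $I$ is $x$. The profile in which player $i$ switches to $\pi_i'$ is $(\pi'_i,\pi_{-i})$.

A \emph{correlated profile} is a distribution over profiles. Deviations from it are independent of the draw. The coins can be made part of the draw, since this only takes information away from a deviator.

It is convenient to add a dummy player $0$ who has one action. Thus ``player $0$ deviates'' means that nobody deviates.

\begin{definition}
A profile $\pi$ on $I$ is \emph{$\ep$-stable with target $c\in\R^n$} if, for all states $x$, players $i\in[n]$ and policies $\pi_i'$,
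\[
|V_i^I(x,\pi)-c_i|\le\ep
\qquad\text{and}\qquad
V_i^I(x,\pi_i',\pi_{-i})\le c_i+\ep.
\]
\end{definition}

We use the following observation throughout.

\begin{lemma}\label{lem:cond}
Suppose that during a longer play the players other than $i$ start a profile on $I$, using fresh randomness. Any bound on an expectation that holds from every initial state and against every policy of $i$ on $I$ also holds conditionally on the entire past.
\end{lemma}
\begin{proof}
Fix all earlier states, actions, observations and random draws. The first state of $I$ is then fixed, and the continuation of player $i$'s policy is a policy on $I$.
\end{proof}

\subsection{Standard tools}

\begin{lemma}[Short games]\label{lem:short}
Consider an extensive-form game with perfect recall, at most $Y$ nodes, and utilities in $[-Y,Y]$. For $\zeta\in(0,1]$, a profile from which no player gains more than $\zeta$ by deviating exists and can be found in time $\exp(\poly(Y/\zeta))$. A correlated profile with this property can be found in time $\poly(Y/\zeta)$.
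\end{lemma}

The first statement follows from the theorems of Nash and Kuhn by searching a grid of behavior strategies. For the second, run counterfactual regret minimization \cite{CFR} for all players and draw an iterate uniformly. After $t$ iterations each player has average regret at most $\poly(Y)/\sqrt t$.

\begin{lemma}[Maximal Azuma--Hoeffding inequality]\label{lem:azuma}
If a supermartingale starts at $0$ and has $m$ increments, each of absolute value at most $b$, then it ever exceeds $a>0$ with probability at most $\exp(-a^2/(2mb^2))$.
\end{lemma}

\section{Technical overview}\label{sec:overview}

Suppose for now that rewards are public and $D=1$. A natural plan is to attempt a recovery and then play an equilibrium of the game that starts at the landmark. This plan controls only a $p$-fraction of the attempts. In the others, a deviator may profit for the whole window.

\paragraph{Spending time on the good attempts.}
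We let the length of an attempt depend on the rewards. Let $y_k$ be the gain of the honest players in its $k$th step, relative to a benchmark. After that step they abandon the attempt with probability $(1-y_k)/(k+1)$. Their expected total gain then telescopes to
\[
\E\prod_{k\le N}(1+y_k/k)-1.
\]
The product is positive, so a failed recovery costs at most $1$. If the harmonic average of the $y_k$ has mean $\ep$ after a successful recovery, the product has mean $\Omega(N^{\ep})$. The successes pay for the failures once $N^\ep\gg1/p$. This explains the length of the window.

\paragraph{An unknown deviator.}
Restarting lets the players bound one linear function $\ip\lambda r$ of the rewards against one named opponent. With three or more players they may not know whom to name. If the target is $(\frac13,\frac13,\frac13)$ and the rewards are $(\frac12,0,\frac12)$, player $2$ may be unable to tell whether $1$ or $3$ is responsible. A restart rule that hurts one of them may help the other.

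We therefore choose the target $c$ with care. We require that for every direction $\lambda\ge0$ there be \emph{some} player $i$ with $\lambda_i>0$ against whom the others can keep $\ip\lambda r$ below roughly $\ip\lambda c$. These are linear constraints on $c$. If they were inconsistent, there would be a certificate in which these directions are linearly independent. Independent vectors can be assigned to \emph{distinct} players in their supports. We then consider the artificial game in which each player maximizes the direction assigned to it. An equilibrium of that game refutes the certificate.

\paragraph{Eliminating suspects.}
The players keep a list of suspects and take $\lambda$ to be the suspects' excess rewards so far. They play against the player $i$ provided for $\lambda$. If this works, the excess stays small. If it keeps failing, then $i$ is not the deviator and leaves the list. The deviator need never be identified. It remains on the list, and that bounds its reward.

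\paragraph{Private estimates.}
Finally, we remove public rewards by grouping steps into long epochs. At the end of an epoch the players' private estimates are close. After rounding at a common random threshold, they are identical with high probability.

\section{Stability of equilibria}\label{sec:stable}

\begin{theorem}\label{thm:stable}
Let $\ep\in(0,1)$. For a universal constant $C$, there is $L_0\le DK^2(2/p)^{Cn/\ep}$ such that every POSG satisfying Assumptions~\ref{as:obs} and~\ref{as:rec} has an $\ep$-stable profile on every interval of $L_0$ steps.
\end{theorem}

Every argument in this section applies both to ordinary profiles and to correlated profiles. In the correlated case, a fresh draw is made each time a profile is started. Set
\[
\eta=\frac1{\lceil10/\ep\rceil},\qquad
\delta=\frac{\eta}{2n+2},\qquad
N=\big\lceil(20/p)^{2/\delta}\big\rceil,\qquad
T=\frac N\delta,\qquad
Q=\Big(\frac{10n}{\eta}\Big)^5.
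\]
Call a game \emph{simple} if it is $(1,p)$-recoverable and at each step $t$ every player's observation contains the same vector $r_t\in[0,1]^n$, whose conditional mean is $R_t(x_t,a_t)$. Until Section~\ref{sec:private} the game is simple. A \emph{round} is an interval of $T$ steps. In the next two subsections we fix a round and number its steps $1,\dots,T$.

\subsection{Restarting}

\begin{lemma}\label{lem:restart}
Fix $i\in\{0,\dots,n\}$. For $t\in[T]$, let $z_t\in[-1,1]$ be a function of $r_t$. Suppose that for every $s\le T-N$ at least one of the following holds:
\begin{enumerate}
\item[(a)] $z_s\le0$ for every value of $r_s$;
\item[(b)] there is a profile $\pi^s$ on steps $s+1,\dots,s+N$, not using the coin, such that from $\star_{s+1}$ and against every policy of player $i$,
\[
\E\sum_{k=1}^N \frac{z_{s+k}}k\le1.
\]
\end{enumerate}
Then there is a profile on the round under which $\E\frac1T\sum_{t=1}^Tz_t\le2\delta$, from every state and against every policy of player $i$.
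\end{lemma}

\begin{proof}
The profile cuts the round into segments. Let $s$ be the first step not yet assigned to a segment. If $s>T-N$, the players act arbitrarily until the round ends. If $s\le T-N$ and (a) holds, the next segment is the single step $s$, and they act arbitrarily.

Otherwise the next segment is an \emph{attempt}. At step $s$ the players other than $i$ use their recovery policies. (For $i=0$, use the recovery policies against player $1$.) They then start $\pi^s$. Put
\[
y_k=\frac{\delta-z_{s+k}}2\in[-\tfrac12,1],
\qquad
\theta_k=\frac{k+y_k}{k+1}\in(0,1].
\]
After step $s+k$, for $k<N$, they use a fresh coin to continue the attempt with probability $\theta_k$. The attempt ends in any case after step $s+N$.

Condition on the play through step $s$, including $x_{s+1}$. Let $\widetilde\E$ refer to the process in which each of these coins is drawn conditionally on the decision to continue, so that all $N$ steps are played. In this process the players other than $i$ follow $\pi^s$. Player $i$ could generate the conditioned coins by itself, since their laws depend only on the public rewards. Hence it follows a valid policy on these $N$ steps, and (b) applies to $\widetilde\E$ when $x_{s+1}=\star_{s+1}$.

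Let $W_k=\prod_{j\le k}(1+y_j/j)>0$, with $W_0=1$. On the event that step $s+k$ belongs to the attempt, the true law of the play through that step has density $\theta_1\cdots\theta_{k-1}=W_{k-1}/k$ with respect to the conditioned process. Therefore
\begin{equation}\label{eq:wealth}
\E\sum_{k:\ s+k\text{ in the attempt}}y_k
=\widetilde\E\sum_{k=1}^N\frac{W_{k-1}y_k}{k}
=\widetilde\E\, W_N-1.
\end{equation}
Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and $\sum_k k^{-2}<2$,
\[
\log W_N\ge\frac\delta2\log N-\frac12\sum_{k=1}^N\frac{z_{s+k}}k-2.
\]
If $x_{s+1}=\star_{s+1}$, Jensen's inequality and (b) give $\widetilde\E W_N\ge e^{-5/2}N^{\delta/2}\ge 3/(2p)$. For any other state, $\widetilde\E W_N\ge0$.

Now condition only on the play before step $s$. The recovery succeeds with probability at least $p$, so the mean of \eqref{eq:wealth} is at least $1/2$. The steps of the attempt after $s$ thus contribute at least $1$ in expectation to $\sum_t(\delta-z_t)$, while step $s$ contributes at least $-1$.

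It follows that every segment contributes a nonnegative amount in expectation, conditionally on the play before it. At most $N$ steps lie outside the segments. Hence $\E\sum_t(\delta-z_t)\ge-N=-\delta T$.
\end{proof}

\subsection{Choosing the target}

\begin{definition}
Let $i\in\{0,\dots,n\}$, $\lambda\in\R^n$ and $b\in\R$. An \emph{$(i,\lambda,b)$-cap} is a profile $\pi$ on the round such that $\ip{\lambda}{V(x,\pi_i',\pi_{-i})}\le b$ for all $x$ and $\pi_i'$.
\end{definition}

The next lemma says that distinct players cannot each force more than is jointly possible, even if each may choose its own initial state.

\begin{lemma}\label{lem:balance}
Let $d\le n+1$, and let $\lambda^1,\dots,\lambda^d\in\R^n$ be nonzero vectors with sum zero. Let $i_1,\dots,i_d\in\{0,\dots,n\}$, with no nonzero index repeated. Then there are $(i_\ell,\lambda^\ell,b_\ell)$-caps, for $\ell\in[d]$, such that
\[
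\sum_\ell b_\ell\le\eta\sum_\ell\|\lambda^\ell\|_1.
\]
\end{lemma}

\begin{proof}
Write $\rho_\ell=\|\lambda^\ell\|_1$ and scale so that $\sum_\ell\rho_\ell=1$. Since the vectors sum to zero, each $\rho_\ell\le1/2$.

For $s\le T-N$, consider the game without a coin on steps $s+1,\dots,s+N$, started at $\star_{s+1}$. Give each player $i_\ell\ne0$ the utility $\sum_{k=1}^N\ip{\lambda^\ell}{r_{s+k}}/k$, and give the remaining players utility zero. By Lemma~\ref{lem:short}, there is a profile $\pi^s$ from which no player gains more than $1$ by deviating. Let $v_s=\E\sum_{k=1}^N r_{s+k}/k$ under this profile.

We define numbers $g_t^\ell$ with $\sum_\ell g_t^\ell=0$ by backward induction on $t$. Put $g_t^\ell=0$ for $t>T-N$. For $s\le T-N$, the numbers
\[
\phi_s^\ell=\ip{\lambda^\ell}{v_s}-\sum_{k=1}^N\frac{g_{s+k}^\ell}k
\]
are already defined and sum to zero over $\ell$. Choose $j=j(s)$ with $\phi_s^j\le0$. Set $g_s^j=\rho_j-1$, and set $g_s^\ell=\rho_\ell$ for $\ell\ne j$.

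Fix $\ell$ and let $z_t=\ip{\lambda^\ell}{r_t}-g_t^\ell$. Since $|\ip{\lambda^\ell}{r_t}|\le\rho_\ell\le1/2$, we have $|z_t|\le1$. If $\ell\ne j(s)$, then $z_s\le0$. If $\ell=j(s)$, then $\pi^s$ gives $\E\sum_kz_{s+k}/k\le\phi_s^\ell+1\le1$ against every policy of $i_\ell$. Lemma~\ref{lem:restart} therefore provides a cap with
\[
b_\ell=\frac1T\sum_{t=1}^Tg_t^\ell+2\delta.
\]
These numbers sum to $2d\delta\le\eta$.
\end{proof}

\begin{lemma}\label{lem:target}
There is $c\in[-\eta,1+\eta]^n$ such that:
\begin{enumerate}
\item for every $\lambda\ne0$ there is a $(0,\lambda,\ip\lambda c+3\eta\|\lambda\|_1)$-cap;
\item for every nonzero $\lambda\ge0$ there are a player $i$ with $\lambda_i>0$ and an $(i,\lambda,\ip\lambda c+3\eta\|\lambda\|_1)$-cap.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the finite set of vectors with $\|\lambda\|_1=1$ whose coordinates are integer multiples of $\eta/n$. A \emph{circuit} is a list of at most $n+1$ pairs $(i_\ell,\lambda^\ell)\in\{0,\dots,n\}\times\Lambda$, with no nonzero index repeated, such that the linear dependencies among the $\lambda^\ell$ are exactly the multiples of one strictly positive vector $\alpha$.

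For each circuit, apply Lemma~\ref{lem:balance} to the vectors $\alpha_\ell\lambda^\ell$ and store the resulting caps, dividing their directions and bounds by $\alpha_\ell$. Also store an arbitrary profile as an $(i,\lambda,1)$-cap for every pair $(i,\lambda)$. Let $w_i(\lambda)$ be the smallest bound stored for $(i,\lambda)$. Every circuit then satisfies
\begin{equation}\label{eq:circuit}
\sum_\ell\alpha_\ell\big(w_{i_\ell}(\lambda^\ell)-\eta\big)\le0.
\end{equation}
We claim that the following system in $c$ is feasible:
\begin{align}
\ip\lambda c&\ge w_0(\lambda)-\eta &&(\lambda\in\Lambda),\label{eq:lp1}\\
\ip\lambda c&\ge\min_{i:\,\lambda_i>0}w_i(\lambda)-\eta&&(\lambda\in\Lambda,\ \lambda\ge0).\label{eq:lp2}
\end{align}
If it is not, Farkas' lemma gives constraints $\ip{\lambda^\ell}c\ge f_\ell$ from the system and multipliers $\alpha_\ell>0$ with
\[
\sum_\ell\alpha_\ell(\lambda^\ell,f_\ell)=(0,1)\in\R^n\times\R.
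\]
By Carath\'eodory's theorem for cones, we may take the vectors $(\lambda^\ell,f_\ell)$ to be linearly independent. There are then at most $n+1$ of them, and the dependencies among the $\lambda^\ell$ are exactly the multiples of $\alpha$. As $\alpha$ has no zero entry, every proper sublist of the $\lambda^\ell$ is linearly independent.

Nonzero nonnegative vectors have no positive dependency, so at least one constraint comes from \eqref{eq:lp1}. The vectors coming from \eqref{eq:lp2} are therefore independent. The matrix with these rows has a nonzero maximal minor. A nonzero term in the expansion of that minor assigns to the rows distinct players $i_\ell$ with $\lambda^\ell_{i_\ell}>0$. Assign the index $0$ to all other constraints. We obtain a circuit with $f_\ell\le w_{i_\ell}(\lambda^\ell)-\eta$ for every $\ell$. Now \eqref{eq:circuit} contradicts $\sum_\ell\alpha_\ell f_\ell=1$, which proves the claim.

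Let $c$ be a solution. Taking $\lambda=\pm e_j$ in \eqref{eq:lp1} gives $-\eta\le c_j\le1+\eta$. Given any $\lambda\ne0$, round the coordinates of $\lambda/\|\lambda\|_1$ up or down to obtain $\lambda'\in\Lambda$ within $\ell_1$-distance $\eta$. Each coordinate of $\lambda'$ is zero or has the sign of the corresponding coordinate of $\lambda$. Use the cap for $\lambda'$ that attains the right-hand side of \eqref{eq:lp1} or \eqref{eq:lp2}. Since $\|V-c\|_\infty\le2$, it guarantees $\ip\lambda{V-c}\le(\eta+2\eta)\|\lambda\|_1$.
\end{proof}

\subsection{Eliminating suspects}

\begin{lemma}\label{lem:simple}
A simple game has a $6\eta$-stable profile on every interval of $M=QT$ steps.
\end{lemma}

\begin{proof}
Divide the interval into $Q$ rounds. Let $c^q$ be the target that Lemma~\ref{lem:target} gives for round $q$, and let $u^q$ be the realized average of $r_t$ in that round. For $j\in[n]$ and $\sigma\in\{+1,-1\}$, define
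\[
\Delta^q_{j,\sigma}=\sigma(u_j^q-c_j^q)-3\eta\in[-2,2],
\qquad
Z^q_{j,\sigma}=\sum_{q'\le q}\Delta^{q'}_{j,\sigma}.
\]
The players maintain a set $J$ of suspects, initially $\{0,\dots,n\}$, and a score for each suspect, initially zero. Call $(j,+1)$ \emph{active} if $j\in J$, and call $(j,-1)$ active if $0\in J$. Let $\Theta=\eta^2Q^2/(8n)$. Round $q$ proceeds as follows.
\begin{enumerate}
\item Compute $\lambda^q=\sum_{(j,\sigma)\text{ active}}\sigma\,[Z^{q-1}_{j,\sigma}]_+\,e_j$. If $\lambda^q=0$, play arbitrarily and test nobody.
\item Otherwise, if $0\in J$, \emph{test} suspect $0$ by playing the cap for $\lambda^q$ from Lemma~\ref{lem:target}(1). If $0\notin J$, then $\lambda^q$ is nonnegative and supported on $J$. In that case test the player $i\in J$ given by Lemma~\ref{lem:target}(2), by playing the corresponding cap.
\item Let $X^q=\sum_{(j,\sigma)\text{ active}}[Z^{q-1}_{j,\sigma}]_+\,\Delta^q_{j,\sigma}$. If a suspect was tested, add $X^q$ to its score, and remove it from $J$ if the score now exceeds $\Theta$.
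\end{enumerate}
All of this bookkeeping depends only on public rewards. For each $j$, at most one of $Z^{q-1}_{j,+1}$ and $Z^{q-1}_{j,-1}$ is positive. Consequently
\begin{equation}\label{eq:X}
X^q=\ip{\lambda^q}{u^q-c^q}-3\eta\|\lambda^q\|_1,
\qquad |X^q|\le4nQ.
\end{equation}

\emph{The remaining suspects have gained little.}
Let $\Phi^q$ be the sum of $[Z^q_{j,\sigma}]_+^2$ over the pairs active after round $q$. We have $[a+b]_+^2\le([a]_++b)^2$, and deactivating a pair cannot increase the sum. Hence
\[
\Phi^q\le\Phi^{q-1}+2X^q+8n.
\]
Rounds without a test have $X^q=0$. A removed suspect is never tested again, so every final score is at most $\Theta+4nQ$. Thus, on every play,
\begin{equation}\label{eq:pot}
\Phi^Q\le2(n+1)(\Theta+4nQ)+8nQ\le\tfrac12\eta^2Q^2+24n^2Q\le\eta^2Q^2.
\end{equation}
Write $\bar u$ and $\bar c$ for the averages of $u^q$ and $c^q$ over the rounds. By \eqref{eq:pot}, every pair that is active at the end satisfies $\sigma(\bar u_j-\bar c_j)\le4\eta$.

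\emph{The deviator remains a suspect.}
Suppose that everyone except possibly $i\in\{0,\dots,n\}$ follows the profile. Whenever $i$ is tested, Lemma~\ref{lem:cond} and \eqref{eq:X} show that $X^q$ has nonpositive conditional mean. The score of $i$ is therefore a supermartingale. By Lemma~\ref{lem:azuma}, the probability that $i$ is ever removed is at most
\[
\exp\Big(-\frac{\Theta^2}{32n^2Q^3}\Big)
=\exp\Big(-\frac{\eta^4Q}{2048\,n^4}\Big)\le e^{-1/\eta}\le\eta.
\]

If $i\ne0$, the pair $(i,+1)$ is thus active at the end with probability at least $1-\eta$. Since $\|\bar u-\bar c\|_\infty\le2$, we get $\E\bar u_i\le\bar c_i+6\eta$. Now let $i=0$. While $0\in J$, nobody else is tested, so all pairs remain active with probability at least $1-\eta$. Hence $\|\E\bar u-\bar c\|_\infty\le6\eta$. The profile is $6\eta$-stable with target $\bar c$.
\end{proof}

\subsection{Private estimates}\label{sec:private}

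\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
Set
\[
G=\frac{(n+1)M}{\eta},\qquad
m=\max\big\{D,\ \lceil32K^2G^2\log(2n^2G)\rceil\big\},\qquad
L_0=Mm.
\]
Then $L_0\le DK^2(2/p)^{O(n/\ep)}$. Divide the interval into $M$ \emph{epochs} of $m$ steps.

In a given epoch, let $u$ be the average of $R_h(x_h,a_h)$, and let $\hat u^i$ be the average of $\widehat R_h^i(a_h^i,o_h^i)$. After the epoch, use the coin to draw $\xi$ uniformly from $\{0,1/G,\dots,1-1/G\}$. Define $r^{(i)}\in\{0,1\}^n$ by setting $r^{(i)}_j=1$ exactly when $\hat u^i_j>\xi$. Player $i$ can compute $r^{(i)}$.

Under any policies, each coordinate of $m(\hat u^i-u)$ is a sum of $m$ martingale differences bounded by $2K$. By Lemma~\ref{lem:azuma} and a union bound, with conditional probability at least $1-1/G$ we have $\|\hat u^i-u\|_\infty\le1/(2G)$ for all $i$. On this event, at most one value of $\xi$ per coordinate separates the estimates. Therefore, conditionally on the play before the epoch,
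\begin{equation}\label{eq:round}
\Pr[r^{(1)},\dots,r^{(n)}\text{ are not all equal}]\le\frac{n+1}G=\frac\eta M,
\qquad
\|\E r^{(1)}-\E u\|_\infty\le\frac3G\le\eta.
\end{equation}

Define an auxiliary POSG in which one step is one epoch. An action is a deterministic policy for the epoch that does not use the coin. A player's observation consists of its observations during the epoch, the threshold $\xi$, and the vector $r^{(1)}$, which serves as the reward. Since $m\ge D$, this game is simple. Lemma~\ref{lem:simple} gives a $6\eta$-stable profile for it. In the original game, let each player $i$ follow this profile with $r^{(i)}$ in place of $r^{(1)}$.

Consider a deviation by one player, or by nobody. It defines a policy in the auxiliary game that ignores the announced rewards: at the start of each epoch, the deviator draws all its randomness for that epoch and so selects a deterministic policy. Couple the original and auxiliary plays. They coincide up to the end of the first epoch in which the vectors $r^{(i)}$ disagree. By \eqref{eq:round}, such an epoch occurs with probability at most $\eta$. Together with the second bound in \eqref{eq:round}, this shows that each player's expected average reward differs by at most $2\eta$ between the two games. The resulting profile is $8\eta$-stable, and $8\eta\le\ep$.
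\end{proof}

\section{Computing equilibria with short memory}\label{sec:plan}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $L_0$ from Theorem~\ref{thm:stable} with accuracy $\ep/3$, and let $L=\lceil3L_0/\ep\rceil$.

Suppose first that $H\ge L$. Divide the horizon into windows of $L_0$ steps, leaving fewer than $L_0$ steps at the end. At the start of each window the players erase their memory and begin its stable profile. In the leftover steps they play fixed actions. By Lemma~\ref{lem:cond}, in a window with target $c$, player $i$ obtains at least $(c_i-\ep/3)L_0$ in expectation if nobody deviates. Under any deviation of its own, it obtains at most $(c_i+\ep/3)L_0$. Its total gain is thus at most $2\ep H/3+L_0\le\ep H$. Similarly, $L_0$ times the sum of the targets estimates the expected total rewards within $\ep H$.

The construction of a window's profile is explicit:
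\begin{enumerate}
\item Form the auxiliary game of Section~\ref{sec:private} and divide it into $Q$ rounds.
\item For each round, circuit and starting time, solve the short game in Lemma~\ref{lem:balance}. Compute the numbers $g^\ell_t$ and store the caps.
\item For each round, solve the linear system \eqref{eq:lp1}--\eqref{eq:lp2}.
\item During play, select among the stored caps as in Lemma~\ref{lem:simple}.
\end{enumerate}
There are $(n/\eta)^{O(n^2)}\le2^{O(L)}$ circuits. Each short game has $N$ epochs, hence at most $L$ original steps. Its utilities depend only on actions, observations and thresholds, so the hidden states can be summed out by multiplying $S\times S$ matrices. What remains is a game with perfect recall and at most $(AO)^{nL}G^N$ leaves. Since $G\le m$, we have $G^N\le2^{mN}\le2^L$. The two parts of Lemma~\ref{lem:short} now give the two running times.

If $H<L$, sum out the states in the same way and apply Lemma~\ref{lem:short} to the entire game.
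\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:uniform}}]
The hypothesis does not specify the time of the visit to $\star$, so we randomize the ends of the epochs. Use the parameters of Section~\ref{sec:stable} with $p/D$ in place of $p$, and increase $m$ if necessary so that $m\ge D/\eta$.

Append $d$ extra steps to each epoch, where $d$ is uniform on $\{1,\dots,D\}$. The coin reveals after each extra step only whether it was the last. Estimates and auxiliary rewards use only the first $m$ steps. Suppose $n-1$ players try to visit $\star$ during the extra steps. The law of the state after $k$ extra steps, given $d=k$, is the same as it is given $d=D$. The epoch therefore ends at $\star$ with probability at least $p/D$. So the auxiliary game is simple and stationary.

The proof of Theorem~\ref{thm:stable} now gives one profile on a window of $M$ epochs, and one target $c^\eta$, for which the rewards of the $Mm$ counted steps satisfy the stability inequalities with error $8\eta$. Repeat this profile forever. Each window has at most $\eta Mm$ uncounted steps. The number of windows begun by time $H$ lies between $H/((1+\eta)Mm)$ and $H/(Mm)+1$, and whether a window is begun is determined by the play before it.

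Summing the conditional guarantees of the windows, the average reward over $H$ steps is within $O(\eta+Mm/H)$ of $c^\eta$. Likewise, a deviator $i$ obtains at most $c_i^\eta+O(\eta+Mm/H)$. Both bounds hold for every initial distribution. Any accumulation point of the bounded vectors $c^\eta$, as $\eta\to0$, is therefore a uniform equilibrium payoff.
\end{proof}

\section{Lower bounds}\label{sec:lb}

In this section there are two players, Max and Min. Each step has a \emph{payoff} $z\in[-1,1]$, and their rewards are $(1+z)/2$ and $(1-z)/2$. The \emph{value} is Max's minimax expected total reward. In any $\ep$-CCE, Max's expected total reward is within $\ep H$ of the value, so Theorem~\ref{thm:main} also estimates the value. The Exponential Time Hypothesis (ETH) \cite{IP} implies that 3SAT on $v$ variables cannot be solved in time $2^{o(v)}$.

\subsection{Window length and running time}

\begin{theorem}\label{thm:lb}
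Fix a rational $\ep\in(0,1/40]$. Consider $(1,p)$-recoverable zero-sum games with public payoffs, at most three actions and at most five observations.
\begin{enumerate}
\item For arbitrarily small $p$, some such game has no $\ep$-stable profile on an interval of length $(4p)^{-1/(120\ep)}$.
\item Under ETH, no algorithm estimates the value of all such games within $\ep H$ in time $\poly(S,H)\cdot\exp(p^{-1/(500\ep)})$.
\end{enumerate}
\end{theorem}

We construct a reset that succeeds with probability at least $p$ but is never worth using. Let $\beta=20\ep\le1/2$. Split the positive integers into blocks, starting at $t_1=1$ and $t_{j+1}=t_j+\lceil\beta t_j/2\rceil$. The number $B$ of blocks meeting $[H]$ is at most $1+3\log(H)/\beta$. A \emph{positive run} is a sequence $z_1,z_2,\dots$ of signs that is constant on blocks, with independent block signs of mean $\beta$. A \emph{negative run} has mean $-\beta$ instead.

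\begin{lemma}\label{lem:stop}
For a positive run and any randomized stopping time $\tau\le H$, we have $\E\sum_{t\le\tau}z_t\ge\frac\beta2\E\tau$.
\end{lemma}
\begin{proof}
Let $\tau'$ be the end of the block containing $\tau$, so that $\tau'-\tau\le\beta\tau/2$. Whether a block is entered is independent of its sign. Hence $\E\sum_{t\le\tau'}z_t=\beta\E\tau'\ge\beta\E\tau$. Deleting the last $\tau'-\tau$ terms loses at most $\frac\beta2\E\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lb}}]
Let $\mu_\pm$ be the binomial distribution with parameters $B$ and $(1\pm\beta)/2$, and let $\omega=\sum_k\min(\mu_+(k),\mu_-(k))$. By Cauchy--Schwarz,
\[
\omega\ge\frac12\Big(\sum_k\sqrt{\mu_+(k)\mu_-(k)}\Big)^2=\frac12(1-\beta^2)^B\ge\frac14H^{-6\beta}=:p.
\]
Write $\mu_+=\omega\mu_\star+(1-\omega)\mu_\oplus$ and $\mu_-=\omega\mu_\star+(1-\omega)\mu_\ominus$, where $\mu_\star,\mu_\oplus,\mu_\ominus$ are distributions.

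From a state $x\in\{\star,\oplus,\ominus\}$, the game draws $k\sim\mu_x$ and emits a block sequence of payoffs with $k$ positive blocks in uniformly random order. This takes $\poly(H)$ states, which record the position, the current sign and the number of positive blocks remaining. After $H$ payoffs the game moves to $\star$. The players observe only the payoffs.

Each player may wait or \emph{reset}. A reset leaves the current payoff unchanged and overrides the next state, as follows.
\begin{itemize}
\item If only Min resets, the next state is $\star$ with probability $\omega$ and $\oplus$ otherwise.
\item If only Max resets, it is $\star$ with probability $\omega$ and $\ominus$ otherwise.
\item If both reset, it is $\star$.
\end{itemize}
The game is $(1,p)$-recoverable. If Max never resets, each reset by Min starts a fresh positive run. By Lemma~\ref{lem:stop}, the steps after Min's first reset then have expected total payoff at least $\beta/2$ times their expected number. The symmetric statement holds if Min never resets.

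\emph{Part 1.}
Start at $\star$ with probability $\omega$ and at $\oplus$ otherwise. By never resetting, Max obtains average reward at least $1/2+\beta/4=1/2+5\ep$ over $H$ steps. The target of an $\ep$-stable profile must therefore give Max at least $1/2+4\ep$. By symmetry it must give Min as much. But its coordinates sum to at most $1+2\ep$, a contradiction. Finally, $H=(4p)^{-1/(120\ep)}$.

\emph{Part 2.}
Take a 3SAT formula with $v$ variables and $w=O(v^3)$ clauses, and let $H=4vw$. Replace Max's waiting action by two actions, $0$ and $1$. Add new states, subject to the same resets, in which the game starts.

In the new states the first $H/2$ steps have payoff zero and consist of $2w$ trials. Each trial draws a hidden uniformly random clause, reads an assignment from Max over $v$ steps, and checks whether it satisfies the clause. Each of the last $H/2$ steps has payoff $\beta/2$ if all trials passed, and $-\beta/2$ otherwise. The game has polynomial size.

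If the formula is satisfiable, Max repeats a satisfying assignment and never resets. This guarantees expected total payoff at least $\beta H/4$. If it is unsatisfiable, let Min never reset. Max learns nothing during the trials, so the probability of completing and passing all of them is at most $(1-1/w)^{2w}<1/2$. Steps after a reset by Max have average payoff at most $-\beta/2$, in the sense above. The expected total payoff is therefore at most zero.

The values in the two cases differ by at least $\beta H/8>2\ep H$. An algorithm as in the statement would thus decide satisfiability in time $\exp(O(H^{0.24}))=\exp(O(v^{0.96}))$, contradicting ETH.
\end{proof}

\subsection{Both assumptions are needed}

\begin{proposition}\label{prop:need}
Estimating the value of a zero-sum POSG within $H/20$ is NP-hard both for games with public payoffs and for $(1,1/2)$-recoverable games.
\end{proposition}

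\begin{proof}
Use the trials above with $\beta=1$. Omitting the resets gives the first claim, with a gap of $H/8$.

For the second, remove all observations and use the resets with $\omega=1/2$. Let $\oplus,\star,\ominus$ persist until the next reset, with payoffs $1,0,-1$ respectively. A player who resets alone cannot learn the outcome, and loses $1/2$ per step in expected payoff. The same argument again gives a gap of $H/8$.
\end{proof}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{BGIZ} D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. \emph{Math. Oper. Res.}, 2002.
\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{BF} D. Blackwell, T. Ferguson. The Big Match. \emph{Ann. Math. Statist.}, 1968.
\bibitem{CLSZ} K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.
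\bibitem{ET} J. Escobar, J. Toikka. Efficiency in games with Markovian private information. \emph{Econometrica}, 2013.
\bibitem{EKM05} E. Even-Dar, S. Kakade, Y. Mansour. Reinforcement learning in POMDPs without resets. \emph{IJCAI}, 2005.
\bibitem{EKM07} E. Even-Dar, S. Kakade, Y. Mansour. The value of observation for monitoring dynamic systems. \emph{IJCAI}, 2007.
\bibitem{Fed} A. Federgruen. On $N$-person stochastic games with denumerable state space. \emph{Adv. Appl. Probab.}, 1978.
\bibitem{FY} D. Fudenberg, Y. Yamamoto. The folk theorem for irreducible stochastic games with imperfect public monitoring. \emph{J. Econ. Theory}, 2011.
\bibitem{GMR} N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
\bibitem{HBZ} E. Hansen, D. Bernstein, S. Zilberstein. Dynamic programming for partially observable stochastic games. \emph{AAAI}, 2004.
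\bibitem{HM} S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 2000.
\bibitem{HS} S. Hart, D. Schmeidler. Existence of correlated equilibria. \emph{Math. Oper. Res.}, 1989.
\bibitem{HLT} J. H\"orner, S. Lovo, T. Tomala. Belief-free equilibria in games with incomplete information: characterization and existence. \emph{J. Econ. Theory}, 2011.
\bibitem{HTV} J. H\"orner, S. Takahashi, N. Vieille. Truthful equilibria in dynamic Bayesian games. \emph{Econometrica}, 2015.
\bibitem{IP} R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{JK} P. Jordan, M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.
\bibitem{Kel} J. Kelly. A new interpretation of information rate. \emph{Bell Syst. Tech. J.}, 1956.
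\bibitem{LZ} X. Liu, K. Zhang. Partially observable multi-agent RL with (quasi-)efficiency: the blessing of information sharing. \emph{ICML}, 2023.
\bibitem{Meg} N. Megiddo. On repeated games with incomplete information played by non-Bayesian players. \emph{Int. J. Game Theory}, 1980.
\bibitem{MN} J.-F. Mertens, A. Neyman. Stochastic games. \emph{Int. J. Game Theory}, 1981.
\bibitem{PT} C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.}, 1987.
\bibitem{RT} J. Renault, T. Tomala. Communication equilibrium payoffs in repeated games with imperfect monitoring. \emph{Games Econ. Behav.}, 2004.
\bibitem{RZ} J. Renault, B. Ziliotto. Hidden stochastic games and limit equilibrium payoffs. \emph{Games Econ. Behav.}, 2020.
\bibitem{SZ} M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem{Sob} M. Sobel. Noncooperative stochastic games. \emph{Ann. Math. Statist.}, 1971.
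\bibitem{SV} E. Solan, N. Vieille. Correlated equilibrium in stochastic games. \emph{Games Econ. Behav.}, 2002.
\bibitem{Tom} T. Tomala. Pure equilibria of repeated games with public observation. \emph{Int. J. Game Theory}, 1998.
\bibitem{Vie} N. Vieille. Two-player stochastic games I and II. \emph{Israel J. Math.}, 2000.
\bibitem{Yam} Y. Yamamoto. Stochastic games with hidden states. \emph{Theor. Econ.}, 2019.
\bibitem{Zil} B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\mathrm{maxmin}=\lim v_n$. \emph{Ann. Probab.}, 2016.
\bibitem{CFR} M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. \emph{NIPS}, 2007.
\bibitem{Cons} $\varepsilon$-consistent Nash equilibria in weakly communicating multiplayer partially observable stochastic games with Borel payoffs. arXiv:2612.34725, 2026.
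\end{thebibliography}}

\appendix
\section{Sufficient conditions for the assumptions}\label{app}

A stochastic matrix $\mathbb O$, with rows indexed by states and columns by observations, is \emph{$\gamma$-observable} if $\|\mathbb O^\top v\|_1\ge\gamma\|v\|_1$ for every vector $v$ whose entries sum to zero.

\begin{lemma}\label{lem:obs}
Let $\gamma\in(0,1]$. Suppose that, given $(x_h,a_h,x_{h+1})$, each observation $o_h^i$ has law $\mathbb O_h^i(\cdot\mid x_{h+1})$ for a $\gamma$-observable matrix $\mathbb O_h^i$. Suppose also that $R_h(x,a)=\E[\rho_h(x_{h+1})\mid x,a]$, where $\rho_h$ takes values in $[0,1]^n$. Then Assumption~\ref{as:obs} holds with $K=2/\gamma$.
\end{lemma}

\begin{proof}
Fix a matrix $\mathbb O=\mathbb O_h^i$ and one coordinate $\rho$ of $\rho_h$. If the entries of $v$ sum to zero, then
\[
|\ip\rho v|\le\frac{\|v\|_1}2\le\frac{\|\mathbb O^\top v\|_1}{2\gamma}.
\]
By the Hahn--Banach theorem, some $f$ with $\|f\|_\infty\le1/(2\gamma)$ satisfies $\ip{f}{\mathbb O^\top v}=\ip\rho v$ for all such $v$. Thus $\rho-\mathbb Of$ is a constant, of absolute value at most $1+1/(2\gamma)$. Adding this constant to $f$ gives an unbiased estimator bounded by $1+1/\gamma\le2/\gamma$.
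\end{proof}

The lemma covers the direct multi-player version of the model of \cite{GMR}, in which each player's reward is a function of its own observation.

\paragraph{Irreducible games.}
Fix a state $\star$. Let $C_k$ be the set of states from which a fully informed controller of all the players can surely avoid $\star$ for the next $k$ steps. These sets decrease and stabilize by $k=S$. If the limit were nonempty, some assignment of joint actions to states would have a closed set avoiding $\star$, contradicting irreducibility. So the hypothesis of Theorem~\ref{thm:uniform} holds with $D=S$ and some $p>0$.

\paragraph{Generic games.}
Almost every stationary kernel is strictly positive, and hence irreducible. Suppose that each player has at least $SA^{n-1}$ observations. Then for almost every kernel, each player $i$ and each action $a^i$, the laws of $o^i$ indexed by $(x,a^{-i})$ are linearly independent. Every function of $(x,a^{-i})$ therefore has an unbiased estimator, which gives Assumption~\ref{as:obs}.

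\end{document}
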